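\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\bf Task Shift from the Normal Equations:\\[3pt] A Short Proof for Overparameterized Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
LaBonte, Lai and Muthukumar determined the limiting regression risk of a minimum-norm interpolator that sees only the signs of a sparse linear response. We give a short, self-contained proof of their theorem. It uses one linear identity and one sample covariance bound, applied once across features and once across examples. The argument needs no independence between the labels and the features, so it also removes the sparsity assumption and weakens the conditions on the covariance. A separate argument, which leaves out a single column, proves their support recovery theorem with two corrections that we show are needed.
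\end{abstract}

\section{Introduction}

A model trained to predict the sign of a quantity may later be asked to predict the quantity itself. \citet{LLM} call this \emph{task shift} and analyze it for the minimum $\ell_2$-norm interpolator (MNI) under Gaussian design. Their main zero-shot result, Theorem~8, is an exact formula for the limiting regression risk. It shows that each coordinate of the signal is attenuated twice, by a factor common to all coordinates and by a factor determined by its own eigenvalue.

The original proof estimates the coordinates individually. The labels depend on all $t$ columns in the support, so these columns are removed from the Gram matrix one at a time. Controlling the remainders takes a Sherman--Morrison recursion, an induction on modified label vectors, a chain of trace comparisons, repeated use of the Hanson--Wright inequality, and the variance bound of \citet{BLLT}. The formula is much simpler than this derivation, which suggests a question:

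\emph{Can the attenuation be read directly from the equations that define the interpolator?}

\paragraph{Our contributions.} We show that it can.
\begin{itemize}
\item We prove the zero-shot theorem in full (Corollary~\ref{cor:original}) with none of the tools just listed. The only concentration inequality used is Bernstein's, with a union bound over a net.
\item The same proof gives a stronger result (Theorem~\ref{thm:main}). The signal may be dense, the factors $t^2\ln n$ disappear from the hypotheses, and the whole estimator is identified along with its risk.
\item We also give a short proof of the few-shot support recovery result, their Theorem~14 (Theorem~\ref{thm:support}). As printed, that result lacks a lower bound on the nonzero coefficients and uses too large a threshold. Section~\ref{sec:few} corrects both points and gives counterexamples to the printed version.
\end{itemize}

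The proof splits the features into a head of size $o(n)$ and a tail whose Gram matrix is close to a multiple of the identity. The split in the original statement need not have this property, but Markov's inequality shows that moving $o(n)$ more features to the head is enough. Multiplying the normal equations by the transpose of the head design then gives an almost diagonal system, whose solution is the desired formula.

\subsection{Related work}

The head--tail split comes from the theory of benign overfitting \citep{BLLT,TB}. That the tail acts as a ridge penalty on the head is the self-induced regularization of \citet{BMR}, developed geometrically by \citet{LS}. The closest precedents for our deterministic lemma are \citet{McRae}, who compare the MNI with an idealized shrinkage operator under near-isometry conditions, and \citet{Shamir}, who gives a perturbation bound for arbitrary labels through the Woodbury identity and applies it to a head of fixed dimension. \citet{Koehler} control the contribution of the tail through the norm of the interpolator, as we do in a cruder form. The freedom to move the cutoff is also known \citep{TB,LX}, and the factor $\sqrt{2/\pi}$ is classical in one-bit estimation \citep{PV}.

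These ideas are not ours. Our contribution is to show that, after moving the cutoff, they reduce the task shift theorem to identity~\eqref{eq:key} below, with no expansion of a matrix inverse. We know of no earlier proof of that theorem other than the original.

For support recovery we borrow the leave-one-out formula and the polarization step from \citet{Muthukumar} and \citet{LLM}. We replace the removal of the other support columns by conditioning on them and using the monotonicity of the sign function.

\section{Preliminaries}

We use the model of \citet{LLM}.

\paragraph{Notation.} The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A subscript $H\subseteq[d]$ keeps the coordinates or columns in $H$, and $\Sigma_{-H}$ is $\Sigma$ without the rows and columns in $H$. All parameters may depend on $n$, and $x\ll y$ means $x/y\to0$. Positive constants $c,C$ do not depend on $n,d,t$ and may differ between occurrences. We put
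\[
\kappa=\sqrt{2/\pi},\qquad f(x)=\frac{x}{1+x},\qquad f(\infty)=1.
\]

\subsection{Minimum-norm interpolation}

Let $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$ and $d>n$. The data matrix is $X=Z\Sigma^{1/2}$, where $Z\in\R^{n\times d}$ has independent standard Gaussian entries and columns $z_1,\dots,z_d$. The signal $\theta^\star\ne0$ has support $S$. Write $a=\Sigma^{1/2}\theta^\star$ and $u=a/\|a\|$. The labels and the classification MNI are
\[
\hat y=\sign(X\theta^\star)=\sign(Zu),\qquad \hat\theta=X^\top A^{-1}\hat y,\qquad\text{where } A=XX^\top .
\]
We also write $A_{-H}=\sum_{j\notin H}\lambda_jz_jz_j^\top$. In terms of $\alpha=A^{-1}\hat y$ and $w=\Sigma^{1/2}\hat\theta$, the normal equations are
\begin{equation}\label{eq:normal}
A\alpha=\hat y,\qquad w_j=\lambda_jz_j^\top\alpha\quad(j\in[d]).
\end{equation}
The regression risk on a fresh $x\sim\mathcal N(0,\Sigma)$ is
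\[
L(\hat\theta)=\E_x(x^\top\hat\theta-x^\top\theta^\star)^2=\|w-a\|^2 .
\]
If $g\sim\mathcal N(0,I_d)$, the component of $g$ orthogonal to $u$ is centered and independent of $g^\top u$. Hence
\begin{equation}\label{eq:corr}
\E[\sign(g^\top u)\,g]=\E|g^\top u|\,u=\kappa u .
\end{equation}

\subsection{Effective rank and sparsity}

\begin{definition}[Effective ranks]
Let $r_k(\Sigma)=\sum_{j>k}\lambda_j/\lambda_{k+1}$ and $R_0(\Sigma)=(\Tr\Sigma)^2/\Tr(\Sigma^2)$. Given a constant $b>1$, let $k^\star$ be the least $k\ge0$ with $r_k(\Sigma)\ge bn$.
\end{definition}

The original results are stated under the next two assumptions. Theorem~\ref{thm:main} needs neither.

\begin{assumption}\label{asm:rank}
There is a constant $c_0$ with $k^\star\le n/c_0$.
\end{assumption}

\begin{assumption}\label{asm:sparse}
The sparsity $t=|S|$ satisfies $t\ll n^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/4)$, and $\|a\|$ does not depend on $n$.
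\end{assumption}

The value of $c_0$ plays no role in Section~\ref{sec:zero}. In Section~\ref{sec:few} we take $c_0>1$, as in the setting of \citet{BLLT} on which the original proof relies.

\section{Zero-shot task shift}\label{sec:zero}

The key lemma is deterministic. It says that the MNI shrinks $\kappa u$ coordinate by coordinate whenever the tail eigenvalues are small and the empirical second moments are close to their means.

\begin{lemma}\label{lem:key}
Let $H\subsetneq[d]$, $T=\sum_{j\notin H}\lambda_j$ and $0<\delta\le1/2$. Suppose that
\begin{itemize}
\item[(a)] $n\lambda_j\le\delta^2T$ for all $j\notin H$;
\item[(b)] $\|A_{-H}/T-I\|\le\delta$;
\item[(c)] $\|Z_H^\top Z_H/n-I\|\le\delta$ and $\|Z_H^\top\hat y/n-\kappa u_H\|\le\delta$.
\end{itemize}
Then $\|w-\kappa Du\|\le12\delta$, where $D$ is diagonal with $D_{jj}=f(n\lambda_j/T)$.
\end{lemma}

Appendix~\ref{app:key} contains the proof. A suitable choice of $H$ gives the main theorem, which we prove in Appendix~\ref{app:zero}.

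\begin{theorem}\label{thm:main}
Let $\theta^\star\ne0$ be arbitrary, and let $K\subseteq[d]$ be deterministic sets with
\[
|K|/n\to0\qquad\text{and}\qquad n/R_0(\Sigma_{-K})\to0 .
\]
Put $b_{j,n}=\lambda_j\Tr(A_{-K}^{-1})$ and $\bar w_j=\kappa f(b_{j,n})u_j$. Then $\|w-\bar w\|\to0$ almost surely. If $\|a\|$ is bounded, then also
\begin{equation}\label{eq:risk}
L(\hat\theta)-\sum_{j\in S}a_j^2\left(\frac{\kappa}{\|a\|}f(b_{j,n})-1\right)^2\longrightarrow0\qquad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{corollary}[Theorem~8 of \citealp{LLM}]\label{cor:original}
Let Assumptions~\ref{asm:rank} and~\ref{asm:sparse} hold, put $\bar S=S\cup[k^\star]$, and suppose that
\[
\frac{t^2k^\star\ln n}{n}\to0\qquad\text{and}\qquad\frac{t^2n\ln n}{R_0(\Sigma_{-\bar S})}\to0 .
\]
Then \eqref{eq:risk} holds with $K=\bar S$. In particular, for fixed coefficients $(a_j)_{j\in S}$ and limits $b_j=\lim_n b_{j,n}\in[0,\infty]$,
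\[
\lim_{n\to\infty}L(\hat\theta)=\sum_{j\in S}a_j^2\left(\sqrt{\frac{2}{\pi\|\Sigma^{1/2}\theta^\star\|^2}}\,\frac{b_j}{1+b_j}-1\right)^2\qquad\text{almost surely.}
\]
\end{corollary}

Indeed, since $1\le t\ll n$, the hypotheses give $|\bar S|/n\to0$ and $n/R_0(\Sigma_{-\bar S})\to0$, and $f$ is continuous on $[0,\infty]$. When $t$ or the coefficients vary with $n$, the sum in the original statement itself depends on $n$, and \eqref{eq:risk} is the precise form of that statement.

Taking $K=[k^\star]$ instead gives the formula for every signal of bounded strength, sparse or dense, under the usual benign overfitting conditions $k^\star\ll n\ll R_0(\Sigma_{-[k^\star]})$. The failure probabilities in the proof are exponentially small, so the almost sure limits hold however the data sets for different $n$ are coupled.

\section{Few-shot task shift}\label{sec:few}

The few-shot method of \citet{LLM} reads the support from $\hat\theta$ and then runs ordinary least squares on those $t$ coordinates, using a few regression examples. The second stage is standard, so we treat only the first. Nothing in this section is needed for Section~\ref{sec:zero}. Put
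\[
\zeta=n^{\epsilon-1/2},\qquad T_\star=\sum_{j>k^\star}\lambda_j,\qquad s_j=f(n\lambda_j/T_\star).
\]

\subsection{Support recovery from coordinate bounds}

\begin{lemma}\label{lem:coord}
Let Assumption~\ref{asm:rank} hold and fix $\epsilon\in(0,1/4)$. There are $c,C,C_1>0$, depending only on $b$ and $c_0$, such that for large $n$ and each $j\in[d]$, with probability at least $1-Ce^{-n^{2\epsilon}}$,
\[
|w_j|\le C_1s_j\zeta\quad\text{if }j\notin S,\qquad\qquad |w_j|\ge s_j\,(c|u_j|-C\zeta)\quad\text{if }j\in S .
\]
\end{lemma}

These bounds contain no factor of $t$. They lead directly to the recovery guarantee.

\begin{theorem}[Theorem~14 of \citealp{LLM}, corrected]\label{thm:support}
Let Assumptions~\ref{asm:rank} and~\ref{asm:sparse} hold. Suppose that $S\subseteq[k^\star]$ and that $\min_{j\in S}|u_j|\ge c_1/t$ for a constant $c_1>0$. For large $n$, both of the following hold with probability at least $1-Cde^{-n^{2\epsilon}}$.
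\begin{enumerate}
\item (Known $t$.) The set $S$ indexes the $t$ largest values of $|\hat\theta_j|$, provided that
\[
\lambda_j\ll\frac{\lambda_qn^{1-2\epsilon}}{t^2}\qquad\text{and}\qquad\lambda_j\ll\frac{T_\star^2}{t^2n^{1+2\epsilon}\lambda_\ell}
\]
uniformly over $j\in S$, $q\in[k^\star]\setminus S$ and $\ell>k^\star$.
\item (Known $\Sigma$.) We have $S=\{j:|\hat\theta_j|>C_1\zeta\lambda_j^{-1/2}\}$.
\end{enumerate}
\end{theorem}

We prove both results in Appendix~\ref{app:support}.

\subsection{Why the corrections are needed}

Take $d=n^2$, $\lambda_1=\lambda_2=\lambda_3=n$ and $\lambda_j=1$ for $j>3$. Then $k^\star=3$ for large $n$, and the eigenvalue conditions of Theorem~\ref{thm:support} hold for every support in $[3]$.

First, the printed theorem has no lower bound on the $|u_j|$. Consider the two directions proportional to $e_1+n^{-2}e_2$ and $e_1+n^{-2}e_3$. Their angle is $O(n^{-2})$, so they give the same $n$ labels with probability $1-O(1/n)$. No algorithm can recover both supports with probability tending to one. The original proof absorbs $|u_j|$ into a constant, and thus implicitly assumes $|u_j|\ge c$. Our condition is weaker than that.

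Second, the printed algorithm for known $\Sigma$ keeps $j$ when $|\hat\theta_j|\ge\lambda_j^{-1/2}$, that is, when $|w_j|\ge1$. Theorem~\ref{thm:main} with $K=[3]$ gives $\max_j|w_j|\le\kappa+o(1)<1$. That threshold therefore eventually returns the empty set.

\section{Discussion}

Each attenuation factor has a simple source. The factor $\kappa/\|a\|$ comes from the correlation~\eqref{eq:corr} between a Gaussian vector and its label, and $f(b_{j,n})$ is the ridge shrinkage induced by the tail. Neither involves sparsity, which matters only when one wants to recover a support.

Our zero-shot argument is designed for the limit. It does not reproduce the finite-sample rates in Lemma~7 of \citet{LLM}, and we have not revisited their finite-sample bounds for random signals. It would be interesting to know whether the normal equations give sharp rates just as directly.

\appendix

\section{Key lemma: attenuation from the normal equations}\label{app:key}

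\begin{proof}[Proof of Lemma~\ref{lem:key}]
By (b), $A\succeq A_{-H}\succeq(T/2)I$. Since $\|\hat y\|=\sqrt n$, we get $\|T\alpha\|\le2\sqrt n$.

\emph{The tail.} We have $\|\hat\theta\|^2=\hat y^\top\alpha\le2n/T$, so (a) gives
\[
\sum_{j\notin H}w_j^2=\sum_{j\notin H}\lambda_j\hat\theta_j^2\le2\delta^2 .
\]
Also $D_{jj}\le\delta^2$ for $j\notin H$. The part of $w-\kappa Du$ outside $H$ therefore has norm at most $\sqrt2\,\delta+\delta^2\le2\delta$.

\emph{The head.} By \eqref{eq:normal} and (b),
\[
\hat y=Z_Hw_H+T\alpha+e,\qquad\text{where } e=(A_{-H}-TI)\alpha,\quad\|e\|\le2\delta\sqrt n .
\]
Thus $\|Z_Hw_H\|\le4\sqrt n$. By (c), the eigenvalues of $Z_H^\top Z_H$ lie in $[n/2,3n/2]$, so $\|w_H\|\le6$. Multiply the equation for $\hat y$ by $Z_H^\top/n$. Since $w_j+(T/n)z_j^\top\alpha=w_j/D_{jj}$ by \eqref{eq:normal}, the result is
\begin{equation}\label{eq:key}
(D^{-1}w-\kappa u)_H=\left(\frac{Z_H^\top\hat y}{n}-\kappa u_H\right)+\left(I-\frac{Z_H^\top Z_H}{n}\right)w_H-\frac{Z_H^\top e}{n}.
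\end{equation}
The three terms have norms at most $\delta$, $6\delta$ and $3\delta$. As $0<D_{jj}\le1$, it follows that $\|(w-\kappa Du)_H\|\le10\delta$.
\end{proof}

\section{Zero-shot task shift for general signal and covariance}\label{app:zero}

We check the hypotheses of Lemma~\ref{lem:key} with the standard sample covariance bound, which is Lemma~\ref{lem:cov} in Appendix~\ref{app:background}. Let $c_*\le1$ be its constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1/2]$ and put $\eta=c_*\delta^2/4$.

\emph{Choosing the head.} Write $T_0=\sum_{j\notin K}\lambda_j$ and $R=R_0(\Sigma_{-K})$, so that $\sum_{j\notin K}\lambda_j^2=T_0^2/R$. Let
\[
J=\{j\notin K:\lambda_j>\eta T_0/(2n)\},\qquad H=K\cup J,\qquad T=\sum_{j\notin H}\lambda_j .
\]
By Markov's inequality,
\[
\frac{|J|}{n}\le\frac{4}{\eta^2}\cdot\frac nR\to0,\qquad\frac1{T_0}\sum_{j\in J}\lambda_j\le\frac2\eta\cdot\frac nR\to0 .
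\]
So for large $n$ we have $|H|+1\le\eta n$ and $T\ge T_0/2$. Hence $\lambda_j/T\le\eta/n$ for all $j\notin H$, which implies (a).

\emph{Concentration.} Apply Lemma~\ref{lem:cov} to the columns $z_j$, $j\notin H$, with weights $\lambda_j/T$. It shows that (b) fails with probability at most $2\cdot9^ne^{-4n}\le2e^{-n}$.

Apply it again to the $n$ rows of $[Z_H,\hat y]$, with weights $1/n$. By Cauchy--Schwarz, the squared inner product of a row with a unit vector is at most $G^2+1$ for a standard Gaussian $G$, and $\E e^{(G^2+1)/4}=\sqrt2\,e^{1/4}<2$, as the lemma requires. By \eqref{eq:corr}, each row has second moment matrix
\[
\begin{pmatrix}I&\kappa u_H\\ \kappa u_H^\top&1\end{pmatrix}.
\]
Both quantities in (c) are norms of blocks of the empirical deviation from this matrix. So (c) fails with probability at most $2\cdot9^{\eta n}e^{-4\eta n}\le2e^{-\eta n}$.

By the Borel--Cantelli lemma, almost surely (a)--(c) hold for all large $n$. For these $n$, Lemma~\ref{lem:key} gives $\|w-\kappa Du\|\le12\delta$.

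\emph{Identifying the shrinkage.} The matrix $A_{-K}-A_{-H}$ is positive semidefinite and has rank at most $|J|\le\delta n$. By (b) and the min--max principle, all eigenvalues of $A_{-K}$ are at least $(1-\delta)T$, and all but $|J|$ of them are at most $(1+\delta)T$. Therefore $\rho=(T/n)\Tr(A_{-K}^{-1})$ satisfies
\[
\frac{1-\delta}{1+\delta}\le\rho\le\frac1{1-\delta},\qquad\text{so}\qquad|\rho-1|\le2\delta .
\]
Now $b_{j,n}=\rho\,n\lambda_j/T$, and $|f(\rho x)-f(x)|\le|\rho-1|$ for all $x\ge0$. Hence $\|\bar w-\kappa Du\|\le2\delta$ and $\|w-\bar w\|\le14\delta$.

Letting $\delta\to0$ along a sequence proves that $\|w-\bar w\|\to0$ almost surely. The left side of \eqref{eq:risk} equals $\|w-a\|^2-\|\bar w-a\|^2$. Since $\|\bar w\|\le1$, it tends to zero when $\|a\|$ is bounded.
\end{proof}

\section{Support recovery: leaving out one column}\label{app:support}

This appendix also uses the classical Lemmas~\ref{lem:gordon} and~\ref{lem:hw}.

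\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Fix $j$, and put $g=z_j$ and $M=T_\star A_{-\{j\}}^{-1}$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
w_j=\frac{\lambda_j\,g^\top M\hat y}{T_\star+\lambda_j\,g^\top Mg}.
\end{equation}
We use a bounded number of estimates, each failing with probability at most $Ce^{-n^{2\epsilon}}$ for large $n$.

\emph{The matrix $M$.} Each eigenvalue with index above $k^\star$ is at most $T_\star/(bn)$. Apply Lemma~\ref{lem:gordon} with $x=\sqrt2\,n^\epsilon$ to $U=\{k^\star+1,\dots,d\}$ and to $U\setminus\{j\}$. In both cases all eigenvalues $\mu$ satisfy $|\sqrt{\mu/T_\star}-1|\le b^{-1/2}+o(1)$. Since $b>1$,
\[
\|M\|\le C\qquad\text{and}\qquad A_{-[k^\star]}\preceq4T_\star I .
\]
Let $\Pi$ be the projection onto the orthogonal complement of $z_1,\dots,z_{k^\star}$. For $v=\Pi e_i$ we have $v^\top A_{-\{j\}}v\le v^\top Av=v^\top A_{-[k^\star]}v\le4T_\star\Pi_{ii}$. By Cauchy--Schwarz,
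\[
\Pi_{ii}^2=(e_i^\top v)^2\le\big(e_i^\top A_{-\{j\}}^{-1}e_i\big)\big(v^\top A_{-\{j\}}v\big)\le4M_{ii}\Pi_{ii}.
\]
By rotation invariance, $\Pi_{ii}$ has the law of $\sum_{l\le n-k^\star}G_l^2/\sum_{l\le n}G_l^2$ for independent standard Gaussians $G_l$. Apply Lemma~\ref{lem:cov} to both sums, with $m=1$ and $\delta=1/2$. Outside an event of probability $Cne^{-cn}$, we get $\Pi_{ii}\ge(1-1/c_0)/3$ for all $i$. Thus $M_{ii}\ge\Pi_{ii}/4\ge c$ for all $i$.

\emph{The denominator.} Condition on all columns except $g$, which fixes $M$, and write $\E'$ for the conditional expectation. Lemma~\ref{lem:hw} gives $|g^\top Mg-\Tr M|\le Cn\zeta$, so $cn\le g^\top Mg\le Cn$. By \eqref{eq:loo},
\begin{equation}\label{eq:compare}
c\,s_j\,|g^\top M\hat y|/n\le|w_j|\le C\,s_j\,|g^\top M\hat y|/n .
\end{equation}

\emph{The numerator.} Under the conditioning, the pairs $(g_i,\hat y_i)$ are independent across $i$. Hence $\E'[g^\top M\hat y]=\sum_iM_{ii}m_i$, where $m_i=\E'[g_i\hat y_i]$. With $\bar y=\E'\hat y$ and $q_\pm=g\pm(\hat y-\bar y)$, we have
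\[
g^\top M\hat y=g^\top M\bar y+\tfrac14\big(q_+^\top Mq_+-q_-^\top Mq_-\big).
\]
The first term is a centered Gaussian with variance at most $n\|M\|^2$, and Lemma~\ref{lem:hw} applies to $q_+$ and $q_-$. Therefore
\begin{equation}\label{eq:numerator}
\Big|g^\top M\hat y-\sum_iM_{ii}m_i\Big|\le Cn\zeta .
\end{equation}

If $j\notin S$, then $\hat y$ does not depend on $g$, so every $m_i$ is zero. The upper bound follows from \eqref{eq:compare} and \eqref{eq:numerator}.

If $j\in S$, then $\sign(u_j)\hat y_i$ is a nondecreasing function of $g_i$, so $m_i'=\sign(u_j)m_i$ lies in $[0,1]$. Each $m_i'$ depends only on row $i$ of $Z$. Unconditionally, these variables are therefore independent, and by \eqref{eq:corr} their mean is $\kappa|u_j|$. Hoeffding's inequality gives $\sum_im_i'\ge n(\kappa|u_j|-\zeta)$, except with probability $e^{-2n\zeta^2}=e^{-2n^{2\epsilon}}$. Since all the $m_i'$ are nonnegative,
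\[
\Big|\sum_iM_{ii}m_i\Big|=\sum_iM_{ii}m_i'\ge cn(\kappa|u_j|-\zeta).
\]
Together with \eqref{eq:compare} and \eqref{eq:numerator}, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Take a union bound over $j$ in Lemma~\ref{lem:coord}. Minimality of $k^\star$ gives $T_\star<bn\lambda_{k^\star}$, so $s_j\ge1/(1+b)$ for $j\le k^\star$. As $\zeta\ll1/t$, for large $n$ we have $|w_j|\ge c/t>C_1\zeta$ on $S$, while $|w_j|\le C_1\zeta$ off $S$. This proves part~2.

For part~1, let $j\in S$, $q\in[k^\star]\setminus S$ and $\ell>k^\star$. Using $s_q\le1$ and $s_\ell\le n\lambda_\ell/T_\star$, we get
\[
\hat\theta_j^2\ge\frac{c}{t^2\lambda_j},\qquad\hat\theta_q^2\le\frac{C}{n^{1-2\epsilon}\lambda_q},\qquad\hat\theta_\ell^2\le\frac{Cn^{1+2\epsilon}\lambda_\ell}{T_\star^2}.
\]
The two eigenvalue conditions say that the first bound dominates the other two.
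\end{proof}

\section{Background lemmas}\label{app:background}

All three lemmas are standard. The zero-shot theorem uses only the first.

\begin{lemma}[Sample covariance]\label{lem:cov}
There is a universal $c_*\in(0,1]$ with the following property. Let $\xi_1,\dots,\xi_N\in\R^m$ be i.i.d.\ with $\E e^{(v^\top\xi_1)^2/4}\le2$ for every unit vector $v$, as is the case for standard Gaussian vectors. Let $p_1,\dots,p_N\ge0$ sum to one. Then for $0<\delta\le1$,
\[
\mathbb P\Big(\Big\|\sum_ip_i\xi_i\xi_i^\top-\E\xi_1\xi_1^\top\Big\|>\delta\Big)\le2\cdot9^m\exp\Big(-\frac{c_*\delta^2}{\max_ip_i}\Big).
\]
\end{lemma}

\begin{proof}
Call the deviation $\Delta$ and put $p=\max_ip_i$. For a unit vector $v$, the variable $v^\top\Delta v$ is a weighted sum of independent centered variables of bounded sub-exponential norm. Bernstein's inequality \citep[Proposition~5.16]{Vershynin} and $\sum_ip_i^2\le p$ give
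\[
\mathbb P\big(|v^\top\Delta v|>\delta/2\big)\le2\exp\Big(-c\min\Big\{\frac{\delta^2}{\sum_ip_i^2},\frac\delta p\Big\}\Big)\le2e^{-c_*\delta^2/p}.
\]
The unit sphere has a $1/4$-net of at most $9^m$ points, and $\|\Delta\|\le2\max_v|v^\top\Delta v|$ over this net \citep[Lemmas~5.2 and~5.4]{Vershynin}. A union bound finishes the proof.
\end{proof}

\begin{lemma}[\citealp{Gordon}]\label{lem:gordon}
Let $U\subseteq[d]$ be nonempty, $T_U=\sum_{j\in U}\lambda_j$, $\lambda=\max_{j\in U}\lambda_j$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, every eigenvalue $\mu$ of $\sum_{j\in U}\lambda_jz_jz_j^\top$ satisfies
\[
\big|\sqrt\mu-\sqrt{T_U}\big|\le\sqrt\lambda\,(\sqrt n+1+x).
\]
\end{lemma}

This is the usual tail form of Gordon's theorem. The theorem places the means of the two extreme values of $\sqrt\mu$ within $\sqrt{\lambda n}$ of $\E(\sum_{j\in U}\lambda_jG_j^2)^{1/2}$, for independent standard Gaussians $G_j$. That expectation is within $\sqrt\lambda$ of $\sqrt{T_U}$ by the Gaussian Poincar\'e inequality. Both extreme values are $\sqrt\lambda$-Lipschitz in $Z$, so Gaussian concentration gives the stated probability.

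\begin{lemma}[Hanson--Wright; \citealp{RV}, Theorem~1.1]\label{lem:hw}
Let $M\in\R^{n\times n}$ be fixed, and let $q\in\R^n$ have independent centered coordinates whose sub-Gaussian norms are bounded by an absolute constant. For $0<\epsilon<1/2$, with probability at least $1-2e^{-n^{2\epsilon}}$,
\[
|q^\top Mq-\E\,q^\top Mq|\le C\|M\|\,n^{1/2+\epsilon}.
\]
\end{lemma}

\end{document}
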